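# InstaHide's Sample Complexity When the Images Are Arbitrary up to Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** InstaHide hides a training image by mixing it with other private and public images and erasing the sign of every pixel. The known provable attacks either model the images as isotropic Gaussian vectors or assume an oracle that tells which encodings share an image. We remove both assumptions. An adversary chooses all private and public images, and each pixel then receives independent noise of arbitrarily small constant size. For any fixed numbers of mixed images, we recover all $n$ private images in polynomial time from $O(n\log n)$ encodings, which is optimal. The attack needs only $O(\log n)$ pixels per image and a constant number of bits per encoded pixel. Its error is proportional to the rounding error, and is zero for unrounded encodings. The exponent of its running time depends neither on the noise level nor on how many public images are mixed in. The noise cannot be dropped: without it, some datasets of orthogonal images require $\Omega(n^2)$ encodings.

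## 1 Introduction

Instance encoding transforms sensitive data so that an untrusted party can train on it. A prominent scheme of this kind is InstaHide [HSLA20]. Each encoding mixes $k$ out of $n$ private images with $\ell$ out of $N$ public images, and then gives every pixel a random sign. The InstaHide challenge used $k=2$, $\ell=4$ and $n=100$.

The challenge was broken by a heuristic attack [CDG+21], which leaves open whether the scheme becomes secure for large $n$ or on other data. Three papers address this with proofs. For i.i.d. Gaussian pixels, [CLSZ21] recovers a few private images from about $n^{k-2/(k+1)}$ encodings. In the same model with $k=2$, [HST+20] recovers all of them from $O(n\log n)$ encodings. Its last step takes exponential time and is shown there to be NP-hard in the worst case. Finally, given an oracle for the overlaps between encodings, [CSTZ22] efficiently approximates the magnitudes of unusually large pixels.

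All three rest on the same first step: learning which encodings share an image. For Gaussian images this can be read from a correlation. For general images it cannot. A dataset may have classes, near-duplicates and common backgrounds, and two encodings with no image in common may be more correlated than two that share one. This leads to the question:

> *Do $O(n\log n)$ encodings reveal the private images in polynomial time, whatever those images depict?*

We show that they do, provided each pixel carries a little independent noise. This is the setting of smoothed analysis [ST04].

**Contributions.**

- We give an end-to-end attack on smoothed datasets with optimal sample complexity, for every fixed $k\ge2$ and $\ell\ge0$. It answers two questions of [HST+20]: how to relax the Gaussian assumption, and how to handle $k>2$.
- We replace the Gram matrix used by earlier attacks with an algebraic test. The test certifies which images an encoding contains, under any correlations the adversary creates.
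- We solve regression with hidden signs in polynomial time on the instances that InstaHide generates from smoothed data. The worst-case hardness in [HST+20] therefore gives no protection on such data.

### 1.1 Our result

An adversary picks images in $[-1+\sigma,1-\sigma]^d$, and independent uniform noise from $[-\sigma,\sigma]$ is added to each pixel. The attacker sees the resulting public images and the encodings. It is told nothing about the adversary's choices.

**Theorem 1.1** (Informal version of Theorem 3.1). *Fix $k\ge 2$, $\ell\ge0$ and $\sigma>0$. Let $d$ be at least a large constant times $\log n$, and let $d,N\le\mathrm{poly}(n)$, with $N\ge n$ if $\ell\ge1$. Suppose the encodings are rounded with error $\xi$ below a small constant. Then, with high probability, $O(n\log n)$ encodings suffice to recover every pixel of every private image to within $16k\xi$, in time*
$$\widetilde O(n^{k+1}+N^2+dn^3).$$
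*If $\ell=0$, recovery is up to one unavoidable sign per pixel position.*

For the challenge value $k=2$, the time is cubic in $n$ and quadratic in $N$, for every $\ell$.

The theorem is asymptotic and does not give a practical attack. Our constants grow at least exponentially in $1/\sigma$, and two of them come from compactness arguments. As in [CLSZ21, HST+20], the mixing weights are fixed. Our pixels are bounded, so the model contains truncated Gaussian images rather than untruncated ones.

### 1.2 Related work

**InstaHide.** Besides the works above, [LXW+22] gives an empirical attack that handles data augmentation. Lower bounds on reconstruction error for other instance encoders appear in [HLM26]. We keep the four-step framework of [HST+20]. Averaging encodings that share an image is also used in [CDG+21, CSTZ22].

**Dictionary learning.** Without the signs, our problem is sparse dictionary learning. There, [SWW12] handles invertible dictionaries, and [AGM14] handles overcomplete incoherent ones by clustering correlated samples. Our dictionary can be exponentially overcomplete and highly coherent, and only magnitudes are observed.

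**Unlabeled distances.** [CGT20] uses lattice reduction to recover a graph with $m$ edges, and random points on a line, from the unlabeled edge lengths. This is close to the case $k=2$, $\ell=0$, $d=1$. Their guarantee uses on the order of $m^2$ bits per measurement, whereas we use a constant number.

**Borrowed techniques.** The bounded-density model is that of [BV04]. Appendix B uses energy arguments in the style of weak regularity [FK99]. Appendix C uses the relaxation method for linear inequalities [MS54]. Appendix E starts with a spectral initialization, as is usual in phase retrieval [NJS13].

**Organizations.** Section 2 defines the model. Section 3 gives the algorithm and its guarantees. Section 4 lists open problems. Proofs are in the appendix.

**Notations.** Products, squares and absolute values of vectors are entrywise, and $a_+=\max(a,0)$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. The notation $\widetilde O$ hides a constant power of $\log n$. Constants may depend on $k,\ell,\sigma$ and the exponent $A$ in Theorem 3.1.

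## 2 Preliminaries

The columns $x_i$ of the image matrix $\mathbf X\in\mathbb R^{d\times(n+N)}$ are the images. We use $u,v$ for private indices and $p,q$ for public ones. If $\ell=0$, we set $N=0$ and omit everything about public images.

**Definition 2.1** (Smoothed images). $\mathbf X$ is *$\sigma$-smoothed* if its entries are independent and each has a density on $[-1,1]$ bounded by $1/\sigma$. The densities are unknown and may all be different.

This includes the model of Section 1.1.

**Definition 2.2** (Encodings). For each $e\in[m]$, draw a uniform $k$-set $U_e$ of private indices and a uniform $\ell$-set $P_e$ of public indices. All draws are independent of each other and of $\mathbf X$. With $\alpha=\sqrt{k/\ell}$, put
$$b_P=\alpha\sum_{p\in P}x_p,\qquad y_e=\Big|\sum_{u\in U_e}x_u+b_{P_e}\Big|.$$
We write $I_e=U_e\cup P_e$, $E_u=\{e:u\in U_e\}$ and $K=k+\sqrt{k\ell}$. Thus $y_e\in[0,K]^d$.

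This is the synthetic image of [CLSZ21, HST+20], multiplied by $\sqrt k$.

**Definition 2.3** (Rounding). The attacker sees $\tilde y_e=Q(y_e)$. Here $Q:[0,K]\to[0,K]$ is any fixed measurable map with $|Q(a)-a|\le\xi$, applied entrywise.

> **Problem 1** (Smoothed private image recovery). Given the public images and $\tilde y_1,\dots,\tilde y_m$, output all private images, in any order, with entrywise error $O(\xi)$.

**Fact 2.4.** *Under the hypotheses of Theorem 3.1, w.h.p. every index lies in at most $\Delta=\lceil2(k+\ell)m/n\rceil$ of the sets $I_e$, and every pair of indices lies in at most two.*

The first claim is a Chernoff bound. For the second, the expected number of pairs lying in three sets is $O(m^3/n^4)$.

## 3 Recovering All Private Images from Smoothed Data

**Theorem 3.1** (Main result). *Fix integers $k\ge2$, $\ell\ge0$ and reals $\sigma\in(0,1]$, $A\ge1$. There are constants $C,\xi_0>0$ and a randomized algorithm with the following guarantee. Let $\mathbf X$ be $\sigma$-smoothed, and let*
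$$C\log n\le d\le n^A,\qquad m=\lceil Cn\log n\rceil,\qquad 0\le\xi\le\xi_0 .$$
*If $\ell\ge1$, let $n\le N\le n^A$. Then w.h.p. the algorithm outputs $\hat x_1,\dots,\hat x_n$ such that, for some permutation $\pi$ and some $\chi\in\{\pm1\}^d$,*
$$\|\hat x_{\pi(u)}-\chi x_u\|_\infty\le16k\xi\quad\text{for every private }u.$$
*If $\ell\ge1$, then $\chi$ is the all-ones vector. The algorithm uses $\widetilde O(n^{k+1}+N^2+dn^3)$ arithmetic operations, counting square roots.*

**Remark 3.2.** The sample size is optimal up to the constant. By the coupon-collector argument of [HST+20], with $o(n\log n)$ encodings some private image is w.h.p. never used. When $\ell=0$, multiplying all images by $\chi$ changes no encoding. Appendix G shows that the theorem is false without smoothing.

> **Algorithm 1** (RecoverSmoothed)
>
> 1. Build a sparse graph on the encodings, and list candidate groups of encodings that may share a private image.
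> 2. For each encoding, shortlist a constant number of public images.
> 3. Test combinations of candidates against each encoding, and read off the sets $U_e,P_e$.
> 4. Solve for the private images one pixel at a time.

Steps 1–3 use only the first $d_0=\lceil C_0\log n\rceil$ pixels, where $C_0$ is a large constant. In these steps, $\langle a,b\rangle=d_0^{-1}\sum_{j\le d_0}a_jb_j$ and $\|a\|^2=\langle a,a\rangle$. For pairs of vectors, $\langle(a,a'),(b,b')\rangle=\langle a,b\rangle+\langle a',b'\rangle$.

### 3.1 Retrieving candidate groups

Given a graph $\Gamma$ on $[m]$ and an integer $t$, a *bundle* is a $t$-subset $B$ of some neighborhood $\Gamma(e)$. Its *profile* is
$$M_B=\frac1t\sum_{f\in B}\tilde y_f^2.$$

**Lemma 3.3** (Candidate groups). *Fix $\nu>0$ and a sufficiently large constant $t$. In time $\widetilde O(n^2)$ one can compute a graph $\Gamma$ of maximum degree $O(\log n)$ such that, w.h.p., there exist $\beta\in[-K,K]^{d_0}$ and $\kappa\in[0,K^2]^{d_0}$ with the following property. Call a bundle $B$* accurate for $u$ *if*
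$$B\subseteq E_u\quad\text{and}\quad\|M_B-(x_u+\beta)^2-\kappa\|\le\nu^2.$$

*(a) Every private $u$ has an accurate bundle.*

*(b) For $\Omega(m)$ encodings $e$, the set $\Gamma(e)$ contains an accurate bundle for each $u\in U_e$.*

To build $\Gamma$, we repeatedly subtract from each squared encoding whatever it shares with many others. This preserves the trace left by the noise of a single image, because that image occurs in few encodings.

There are $\widetilde O(n)$ bundles. At this point the attacker knows neither $\beta$ and $\kappa$, nor which bundles are accurate.

### 3.2 Shortlisting public images

**Lemma 3.4** (Public shortlists). *W.h.p. over $\mathbf X$, one can compute in time $\widetilde O(N^2)$ sets $S_e$ of $O(1)$ public indices, where $S_e$ depends only on $\mathbf X$ and $I_e$, such that*
$$\Pr[P_e\not\subseteq S_e\mid\mathbf X,U_e]=O(1/N).$$

We call $e$ *covered* if $P_e\subseteq S_e$. If $\ell=0$, every encoding is covered.

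### 3.3 Assigning encodings to images

**Lemma 3.5** (Assignment). *Given the outputs of Steps 1 and 2, in time $\widetilde O(n^{k+1})$ one can w.h.p. find exactly the covered encodings and their sets $U_e,P_e$, up to one renaming of the private indices.*

An accurate profile gives $|x_u+\beta|\approx\sqrt{M_B-\kappa}$. So if $B_1,\dots,B_k$ are accurate for the images in $U_e$, then at most pixels some choice of signs satisfies
$$\pm y_e\approx b_{P_e}-k\beta\pm\sqrt{M_{B_1}-\kappa}\pm\dots\pm\sqrt{M_{B_k}-\kappa}.$$
The key fact is a converse. A sum of $k$ square roots of quadratics without cross terms can be linear in $k$ variables only if each quadratic is a perfect square in its own variable. The pixel noise therefore makes every wrong combination fail, whatever the adversary's images are. We fit $\beta$ and $\kappa$ from a few combinations guessed inside neighborhoods of $\Gamma$.

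### 3.4 Solving the equations with hidden signs

**Lemma 3.6** (Regression with hidden signs). *Given the public images and the covered encodings with their sets $U_e,P_e$, in time $\widetilde O(dn^3)$ one can w.h.p. compute all private images to the accuracy in Theorem 3.1.*

A spectral estimate and two one-dimensional searches locate each pixel to small constant accuracy. This reveals the hidden signs of most equations, and the remaining problem is linear.

## 4 Conclusion and Future Directions

Once pixels carry a constant amount of independent noise, no structure in the private or public data protects InstaHide asymptotically. A polynomial-time attacker needs only a constant factor more encodings than it takes for every image to be used once. Three questions remain.

- Can the sample size and time be made polynomial in $1/\sigma$?
- Can the exponent $k+1$ be replaced by an absolute constant?
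- Does the theorem extend to unknown mixing weights, drawn afresh for each encoding?

# Appendix

**Roadmap.** Appendix A compares the provable attacks. Appendices B–E prove Lemmas 3.3–3.6. Appendix F fixes the order of the constants and proves Theorem 3.1. Appendix G gives the lower bound without smoothing.

## A Comparison With Existing Attacks

| Work | Assumption | $k$ | Encodings | Recovers | Time |
|---|---|---|---|---|---|
| [CLSZ21] | Gaussian images | $\ge2$ | $n^{k-2/(k+1)}$ | $k+2$ images | polynomial |
| [HST+20] | Gaussian images | $2$ | $n\log n$ | all images | exponential |
| [CSTZ22] | overlap oracle | $\ge2$ | $\widetilde O(nk)$ | magnitudes of heavy pixels | polynomial |
| This paper | smoothed images | $\ge2$ | $n\log n$ | all images | polynomial |

The table treats $k,\ell,\sigma$ as constants.

## B Missing Proofs for Lemma 3.3

### B.1 Signatures

The noise gives each image a linear functional that detects it in squared encodings. These functionals appear only in the analysis.

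**Lemma B.1.** *Let $R=2^{15}\sigma^{-4}$ and fix $\epsilon_0>0$. W.h.p. there are vectors $h_i\in[-R,R]^{d_0}$ such that, for all indices $i,i',i''$,*
$$\big|\langle h_i,x_{i'}x_{i''}\rangle-\mathbf 1[i=i'=i'']\big|\le\epsilon_0,$$
*and $|\langle(h_i,h_ix_i),(h_{i'},h_{i'}x_{i'})\rangle|\le\epsilon_0$ whenever $i\ne i'$.*

*Proof.* Let $x$ be one entry of $\mathbf X$. Let $g$ be the monic quadratic orthogonal to $1$ and $x$ under the law of $x$. Its roots are real and lie in $[-1,1]$, so $|g(x)|\le4$. With probability at least $1/2$, the entry $x$ is at distance at least $\sigma/8$ from both roots. Hence $\mathbb Eg^2\ge(\sigma/8)^4/2$.

The variable $h=g(x)/\mathbb Eg^2$ therefore satisfies
$$|h|\le R,\qquad \mathbb Eh=\mathbb E[hx]=0,\qquad\mathbb E[hx^2]=1.$$
Define $h_i$ in this way, entry by entry. Each inner product in the statement is an average of $d_0$ independent bounded terms with the required mean. Apply Hoeffding's inequality and a union bound. ∎

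Expanding $y_e^2$ and using $|\tilde y_e^2-y_e^2|\le2K\xi$ gives
$$\big|\langle h_u,\tilde y_e^2\rangle-\mathbf 1[u\in U_e]\big|\le K^2\epsilon_0+2KR\xi.\tag{1}$$

### B.2 The graph

Set
$$\theta=\frac1{8R^2},\qquad r=\lceil K^4/\theta\rceil,\qquad r'=\lfloor rK^8/\theta^2\rfloor+1,\qquad L=2^{r'+2}\Delta.$$
Start with $v_e=\tilde y_e^2$ and an empty graph $\Gamma$. Repeat the following for $r'$ rounds.

1. Call distinct $e,f$ *similar* if $\langle v_e,v_f\rangle\ge\theta$. Call $e$ *crowded* if it is similar to at least $L$ encodings.
2. Add to $\Gamma$ every similar pair in which neither member is crowded.
3. For each crowded $e$, let $\bar v_e$ be the mean of $v_f$ over $L$ encodings $f$ similar to $e$. Simultaneously replace each such $v_e$ by $v_e-\theta K^{-4}\bar v_e$.

This takes time $O(m^2d_0)$, and $\Gamma$ has maximum degree at most $r'L=O(\log n)$.

**Lemma B.2.** *Assume Fact 2.4 and (1), with $K^2\epsilon_0+2KR\xi\le2^{-r'-2}$. Then for every $u$, any $r$ encodings in $E_u$ span an edge of $\Gamma$.*

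*Proof.* While all $\|v_f\|\le K^2$, an update lowers $\|v_e\|^2$ by at least $2\theta^2K^{-4}-\theta^2K^{-4}=\theta^2K^{-4}$. So the norm bound persists, and each $e$ is crowded in at most $K^8/\theta^2$ rounds.

Let $D=\max_{e,u}|\langle h_u,v_e\rangle-\mathbf 1[u\in U_e]|$. At most $\Delta$ of the encodings averaged in $\bar v_e$ contain $u$, so $|\langle h_u,\bar v_e\rangle|\le D+\Delta/L$. Thus $D+\Delta/L$ at most doubles in a round. It starts at most $2^{-r'-1}$, so $D\le1/2$ throughout.

Take $r$ encodings in $E_u$. By the choice of $r'$, there is a round in which none is crowded. Let $w$ be the mean of their vectors in that round. Then $\langle h_u,w\rangle\ge1/2$, so $\|w\|^2\ge1/(4R^2)=2\theta$. If no two were similar, we would have $\|w\|^2<K^4/r+\theta\le2\theta$. ∎

### B.3 A homogeneous class

Neighbors in $\Gamma$ are a biased sample of $E_u$. We find a class of images within which such bias has little effect. Put $\psi_i=(x_i,x_i^2)$, and let $\psi_T$ be the mean of $\psi_i$ over $i\in T$.

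**Lemma B.3.** *For every nonempty index set $V$ and every $\eta>0$, there is $T\subseteq V$ with $|T|\ge e^{-2/\eta^2}|V|$ such that*
$$\mathbb E_{i\in T}|\langle g,\psi_i-\psi_T\rangle|\le2\eta\|g\|\quad\text{for all }g.$$

*Proof.* Choose a nonempty $T$ maximizing $\|\psi_T\|^2+\eta^2\ln|T|$. Since $\|\psi_T\|^2\le2$, comparison with $V$ gives the size bound.

Split $T$ into $J$ and $J'$, of relative sizes $a$ and $1-a$. By maximality,
$$a\|\psi_J-\psi_T\|^2\le a\|\psi_J\|^2+(1-a)\|\psi_{J'}\|^2-\|\psi_T\|^2\le\eta^2\Big(a\ln\frac1a+(1-a)\ln\frac1{1-a}\Big)\le\eta^2.$$
Take $J=\{i\in T:\langle g,\psi_i-\psi_T\rangle>0\}$. If $J$ is empty, the expectation in the statement is zero. Otherwise it equals $2a\langle g,\psi_J-\psi_T\rangle\le2\eta\|g\|$. ∎

### B.4 Proof of Lemma 3.3

Condition on $\mathbf X$. Apply Lemma B.3 to the private and to the public indices, obtaining classes $T$ and $T'$. Let $G$ be the sum of $k-1$ uniform images from $T$ and $\alpha$ times $\ell$ uniform images from $T'$, all independent. Define
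$$\beta=\mathbb EG,\qquad\kappa=\mathbb EG^2-\beta^2.$$
Fix any private $u$. The vector $\zeta=(x_u+G)^2-(x_u+\beta)^2-\kappa$ has mean zero and norm at most $K^2$.

Fix a vector $g$, and single out one summand $\lambda x_i$ of $G$, where $\lambda\in\{1,\alpha\}$. Write $x_u+G=\lambda x_i+G'$. Up to a term not involving $i$,
$$\langle g,\zeta\rangle=\langle(2\lambda gG',\lambda^2g),\psi_i\rangle,\qquad\|(2\lambda gG',\lambda^2g)\|\le3K^2\|g\|.$$
By Lemma B.3, resampling $i$ changes $\langle g,\zeta\rangle$ by at most $12\eta K^2\|g\|$ in expected absolute value. Resample the summands one at a time and use $\mathbb E\zeta=0$. This gives $\mathbb E|\langle g,\zeta\rangle|\le12(k+\ell)\eta K^2\|g\|$. For an independent copy $\zeta'$, it follows that
$$\mathbb E|\langle\zeta,\zeta'\rangle|\le c_1\eta,\qquad c_1=12(k+\ell)K^4.$$

Let $E_u^*$ consist of the encodings in $E_u$ whose other indices all lie in $T\cup T'$. W.h.p., $|E_u^*|=\Omega(m/n)$ for all $u$. Given the set $E_u^*$, the vectors
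$$\zeta_f=y_f^2-(x_u+\beta)^2-\kappa,\qquad f\in E_u^*,$$
are i.i.d., with law within total variation $O(1/n)$ of that of $\zeta$. For large $C$, McDiarmid's inequality shows that w.h.p., for all $u$, the mean of $|\langle\zeta_f,\zeta_{f'}\rangle|$ over distinct $f,f'\in E_u^*$ is at most $2c_1\eta$.

Put $a_0=1/(4kr)$, and let $J\subseteq E_u^*$ be any set with $|J|\ge a_0|E_u^*|$. A uniform $t$-subset $B$ of $J$ satisfies
$$\mathbb E\Big\|\frac1t\sum_{f\in B}\zeta_f\Big\|^2\le\frac{K^4}t+\frac{4c_1\eta}{a_0^2}\le\frac{\nu^4}4,$$
for large $t$ and small $\eta$. Take $2K\xi\le\nu^2/2$. Then whenever $e$ has at least $a_0|E_u^*|$ neighbors in $E_u^*$, the set $\Gamma(e)$ contains an accurate bundle for $u$.

Call the remaining $e\in E_u^*$ *poor at $u$*. Choose an independent set greedily among them. By Lemma B.2, their number is less than
$$r(a_0|E_u^*|+1)\le|E_u^*|/(2k).$$
This proves (a).

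Let $E^*$ consist of the encodings with all indices in $T\cup T'$. W.h.p., $|E^*|=\Omega(m)$. Since $\sum_{u\in T}|E_u^*|=k|E^*|$, at most half of $E^*$ is poor at any of its private indices. This proves (b). ∎

## C Missing Proof for Lemma 3.4

Assume Lemma B.1. Set
$$a=\frac{\alpha^2}8,\qquad\theta'=\frac{a^2}{18K^4},\qquad L'=\lceil32R^4/\theta'^2\rceil,$$
and take $\epsilon_0\le\theta'^2/(16R^2)$. For each public $p$, the convex set
$$\mathcal K_p=\{v:\|v\|\le R,\ \langle v,x_p^2\rangle\ge1/2\}$$
is known to the attacker and contains $h_p$. We maintain vectors $v_p\in\mathcal K_p$, starting from the minimum-norm points. Write $\hat v_p=(v_p,v_px_p)$ and $\hat h_p=(h_p,h_px_p)$. Both have squared norm at most $2R^2$.

**Decorrelating the vectors.** Suppose that for some $p$ there is a set $J$ of $L'$ other indices $q$ with $|\langle\hat v_q,\hat v_p\rangle|\ge\theta'$. Let $\varsigma_q$ be the signs of these inner products, and put $g_q=\varsigma_qv_p(1+x_px_q)$. Then $\|g_q\|\le2R$ and $\sum_{q\in J}\langle v_q,g_q\rangle\ge L'\theta'$. On the other hand,
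$$\sum_{q\in J}\langle h_q,g_q\rangle=\Big\langle\sum_{q\in J}\varsigma_q\hat h_q,\hat v_p\Big\rangle\le\sqrt2R\sqrt{2R^2L'+\epsilon_0L'^2}\le L'\theta'/2.$$

For each $q\in J$, replace $v_q$ by the projection of $v_q-\mu g_q$ onto $\mathcal K_q$, where $\mu=\theta'/(8R^2)$. The potential $\sum_q\|v_q-h_q\|^2$ drops by at least
$$\mu L'\theta'-4\mu^2R^2L'=\mu L'\theta'/2.$$
The potential starts at most $4R^2N$, so after $O(N)$ updates no such $p$ remains. Each update changes $O(N)$ inner products, so the total time is $\widetilde O(N^2)$. We make all choices by a fixed rule, so the final vectors depend only on the public images.

**Few vectors correlate with any direction.** For $\|w\|\le3K^2$, let $J(w)=\{p:|\langle\hat v_p,w\rangle|\ge a\}$. Sum these $\hat v_p$ with the appropriate signs and apply Cauchy–Schwarz:
$$a^2|J(w)|^2\le9K^4\big(2R^2L'|J(w)|+\theta'|J(w)|^2\big).$$
Since $9K^4\theta'=a^2/2$, we get $|J(w)|=O(1)$.

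**The shortlists.** Define $S_e=\{p:\langle v_p,\tilde y_e^2\rangle\ge2a\}$. It lies in $J((\tilde y_e^2,0))$, so it has constant size.

Order $P_e$ at random, and let $p$ be its element in a given position. Write $y_e^2=(\alpha x_p+G)^2$ and $w=(G^2,2\alpha G)$. Then $\|w\|\le3K^2$ and
$$\langle v_p,y_e^2\rangle=\alpha^2\langle v_p,x_p^2\rangle+\langle\hat v_p,w\rangle.$$
Given the other indices of $e$, the vector $w$ is fixed and $p$ is uniform over $N-\ell+1$ values. So $p\notin J(w)$ with probability $1-O(1/N)$. In that case $\langle v_p,\tilde y_e^2\rangle\ge4a-a-2KR\xi\ge2a$ for small $\xi$. A union bound over the $\ell$ positions finishes the proof. ∎

## D Missing Proofs for Lemma 3.5

### D.1 The test

Let $\Omega_0=[-K,K]\times[0,K^2]$. For scalars $y,b,M_1,\dots,M_k$ and $\omega=(\beta,\kappa)\in\Omega_0$, define the residual
$$\rho(y,b,M;\omega)=\min_{\varsigma_0,\dots,\varsigma_k\in\{\pm1\}}\Big|\varsigma_0y-b+k\beta-\sum_{a=1}^k\varsigma_a\sqrt{(M_a-\kappa)_+}\Big|.$$
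It has the following continuity property.

**(H)** If $y,\beta,\kappa$ and each $M_a$ change by at most $\epsilon\le1$, then $\rho$ changes by at most $(k+1)\epsilon+k\sqrt{2\epsilon}\le3k\sqrt\epsilon$.

A *proposal* $F=(e,P,B_1,\dots,B_k)$ consists of a center $e\in[m]$, an $\ell$-set $P$ of public indices, and $t$-sets $B_a\subseteq[m]$. Its residual at pixel $j$ is
$$\rho_j(F,\omega)=\rho\big(\tilde y_{e,j},\,b_{P,j},\,(M_{B_a,j})_a;\ \omega\big).$$
Its *footprint* is the union of $P$, $I_e$ and all $I_f$ with $f\in\bigcup_aB_a$.

We say that $u$ *owns* a $t$-set $B$ if $|B\cap E_u|>2t/3$. For $t\ge6$, Fact 2.4 implies that $B$ has at most one owner. A proposal is *honest* if $P=P_e$ and the sets $B_a$ are owned by the $k$ distinct members of $U_e$. It is *accurate* if, in addition, each $B_a$ is an accurate bundle for its owner.

### D.2 Dishonest proposals fail

**Lemma D.1.** *Let $q_1,\dots,q_k$ be real polynomials of degree at most two with no monomial $x_ix_{i'}$ for $i\ne i'$. Let $\Lambda$ be an affine function involving at least $k$ variables. Suppose that, for fixed signs $\varsigma_a$,*
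$$\sum_a\varsigma_a\sqrt{(q_a)_+}=\Lambda$$
*on a set of positive Lebesgue measure. Then $q_a=l_a^2$ and $\Lambda=\sum_al_a$, where each $l_a$ is a nonconstant affine function of a single variable, and these $k$ variables are distinct.*

*Proof.* Shrink the set so that $J=\{a:q_a>0\}$ is constant on it. It then has positive measure inside some open ball on which $q_a>0$ for all $a\in J$. By analyticity, $\sum_{a\in J}\varsigma_a\sqrt{q_a}=\Lambda$ on the whole ball.

Inside the fraction field of the analytic functions on the ball, these square roots generate a finite extension of the rational function field $\mathbb R(x)$. The normalized field trace fixes $\mathbb R(x)$ and sends each square root outside $\mathbb R(x)$ to zero. Therefore $\Lambda$ is the sum of those terms $\varsigma_a\sqrt{q_a}$ that are rational functions.

By unique factorization, each such term is an affine function $l_a$. Since $l_a^2$ has no cross terms, $l_a$ involves at most one variable. As $\Lambda$ involves at least $k$ variables, all $k$ terms occur, each with a different variable. ∎

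We use the following limiting argument twice.

**(L)** Let nonnegative measurable functions $f_i$ converge uniformly to $f$ on $[-1,1]^{k+\ell}$, and let $\epsilon_i\to0$. Suppose each set $\{f_i\le\epsilon_i\}$ has probability at least $1/2$ under some product of densities bounded by $1/\sigma$. Then $\{f=0\}$ has positive measure.

Indeed, $\{f\le\epsilon\}$ has measure at least $\sigma^{k+\ell}/2$ for every $\epsilon>0$.

In the rest of D.2 and in Lemma D.4, the sets $I_e$ are fixed and satisfy Fact 2.4. Probabilities are over $\mathbf X$.

**Lemma D.2.** *There is $\delta_1=\delta_1(k,\ell,\sigma)\in(0,1/6]$ such that the following holds whenever $t\ge1/\delta_1$ and $\xi\le\delta_1$. Let $F$ be a dishonest proposal with center $e$. Fix a pixel $j$, the entries $x_{i,j}$ for $i\notin I_e$, and any $\omega\in\Omega_0$. Then*
$$\Pr[\rho_j(F,\omega)\le\delta_1]\le1/2.$$

*Proof.* Otherwise there is a sequence of counterexamples with $\delta_1\to0$, so that $t\to\infty$ and $\xi\to0$. In each one, identify the entries indexed by $I_e$ with the same $k+\ell$ variables $x$.

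Before rounding, $M_{B_a,j}-\kappa$ is a quadratic $q_a(x)$ with uniformly bounded coefficients. For $u\in U_e$, its coefficient on $x_u^2$ is $|B_a\cap E_u|/t$. Its cross coefficients are $O(1/t)$, because a pair of indices lies in at most two encodings.

Pass to a subsequence on which $P\cap P_e$ is constant and all coefficients converge. The residuals then converge uniformly. By (L), for some fixed signs and some constant $c$, the limiting quadratics satisfy
$$\sum_a\varsigma_a\sqrt{(q_a)_+}=\varsigma_0\Big(\sum_{u\in U_e}x_u+\alpha\sum_{p\in P_e}x_p\Big)-\alpha\sum_{p\in P\cap P_e}x_p+c$$
on a set of positive measure.

The right side involves all $k$ private variables. By Lemma D.1 it involves no others, which forces $P=P_e$. The lemma also gives $q_a=(x_{u_a}+c_a)^2$, where $U_e=\{u_1,\dots,u_k\}$. Hence $|B_a\cap E_{u_a}|/t\to1$, and the proposals are eventually honest. This is a contradiction. ∎

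Fix a finite $\nu$-net $\Omega'$ of $\Omega_0$ in the maximum norm. The *calibration* obtained from proposals $F_1,\dots,F_s$ assigns to pixel $j$ the first point $\hat\omega_j\in\Omega'$ minimizing $\max_i\rho_j(F_i,\cdot)$. A proposal $F$ *passes* the calibration if $\rho_j(F,\hat\omega_j)\le\delta_1$ on at least $3/4$ of the pixels.

**Corollary D.3.** *For constant $s$, w.h.p. no dishonest proposal with center $e$ passes a calibration whose $s$ footprints are all disjoint from $I_e$.*

*Proof.* Fix the $s+1$ proposals. The point $\hat\omega_j$ depends only on entries $x_{i,j}$ with $i\notin I_e$. By Lemma D.2, each pixel succeeds with probability at most $1/2$, independently of the others. So $F$ passes with probability at most $e^{-d_0/8}$.

Since $m\le n^2$, there are $n^{O(1)}$ choices of proposals, with an exponent depending only on $k,\ell,t,s,A$. Take $C_0$ large. ∎

The union bound ranges over all proposals, so it also covers those selected using $\mathbf X$.

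### D.3 Accurate proposals pass

Let $\operatorname{dist}$ be the maximum-norm distance on $\Omega_0$. If $\ell=0$, minimize it also over replacing $\beta$ by $-\beta$, which in that case leaves $\rho$ unchanged. Put $\epsilon_1=(\delta_1/(3k))^2$. For $\omega=(\beta,\kappa)$, define the ideal residual
$$\rho^*_{e,j}(\omega,\omega')=\rho\big(y_{e,j},\,b_{P_e,j},\,((x_{u,j}+\beta)^2+\kappa)_{u\in U_e};\ \omega'\big).$$
Note that $\rho^*_{e,j}(\omega,\omega)=0$.

**Lemma D.4.** *There are constants $\delta_2>0$ and $s$, depending only on $k,\ell,\sigma$, such that w.h.p. the following holds. For all $e_1,\dots,e_s$ with pairwise disjoint index sets, at least $0.9d_0$ pixels $j$ satisfy*
$$\max_i\rho^*_{e_i,j}(\omega,\omega')>\delta_2\quad\text{whenever }\operatorname{dist}(\omega,\omega')\ge\epsilon_1.\tag{2}$$

*Proof.* Suppose $\rho^*_{e,j}(\omega,\omega')$ vanishes on a set of entries of positive measure, where $\omega'=(\beta',\kappa')$. By Lemma D.1, $(x_u+\beta)^2+\kappa-\kappa'$ is a perfect square, so $\kappa=\kappa'$. Comparing coefficients in the affine identity gives $\beta'=\varsigma_0\beta$, with $\varsigma_0=1$ if $\ell\ge1$. Thus $\operatorname{dist}(\omega,\omega')=0$.

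The set of pairs at distance at least $\epsilon_1$ is compact. By (L), there is therefore $\delta_2>0$ such that $\Pr[\rho^*_{e,j}(\omega,\omega')\le2\delta_2]\le1/2$ for every such pair and all admissible densities.

By (H), this set of pairs has a finite net such that moving to the nearest net point changes $\rho^*$ by at most $\delta_2$. Choose $s$ so that $2^{-s}$ times the size of the net is at most $0.01$. Disjoint encodings use independent entries, so each pixel satisfies (2) with probability at least $0.99$. Apply Hoeffding's inequality over the pixels and a union bound over the $m^s$ tuples. ∎

Now choose $\nu$ so that
$$\nu\le\epsilon_1,\qquad6k\sqrt\nu\le\delta_2,\qquad k(s+1)\nu^2\le0.1,$$
and take $\xi\le\nu$.

**Corollary D.5.** *W.h.p., every accurate proposal passes every calibration obtained from $s$ accurate proposals whose centers have pairwise disjoint index sets.*

*Proof.* Let $\omega_j=(\beta_j,\kappa_j)$ be as in Lemma 3.3. By Markov's inequality, an accurate profile differs from its ideal value by more than $\nu$ on at most a $\nu^2$ fraction of the pixels. So on at least $0.8d_0$ pixels, (2) holds and all $k(s+1)$ profiles involved are within $\nu$ of their ideal values. Fix such a pixel $j$.

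By (H), the net point nearest to $\omega_j$ gives residual at most $3k\sqrt\nu$ on each calibrating proposal. Hence so does $\hat\omega_j$. By (H) again, the ideal residuals at $(\omega_j,\hat\omega_j)$ are at most $6k\sqrt\nu\le\delta_2$. Then (2) gives $\operatorname{dist}(\omega_j,\hat\omega_j)<\epsilon_1$. The tested proposal therefore has residual at most $3k\sqrt{\epsilon_1}=\delta_1$ at $j$. ∎

### D.4 Proof of Lemma 3.5

**The algorithm.** A *random local proposal* has a uniform center $e$, a uniform $\ell$-subset $P$ of $S_e$, and $k$ independent uniform $t$-subsets of $\Gamma(e)$.

A *trial* draws $s'=(k+\ell+1)s$ independent random local proposals. Discard the trial if a required subset does not exist, or if two of the sets $P$ intersect. Otherwise split its proposals into $k+\ell+1$ groups of size $s$, and compute a calibration from each group. Run $\lceil(\log n)^{kts'+1}\rceil$ trials.

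Next, enumerate all proposals in which $P\subseteq S_e$ and $B_1,\dots,B_k$ are any bundles. *Accept* a proposal if it passes all $k+\ell+1$ calibrations of some retained trial. For a bundle $B$, let $Z(B)$ be the set of centers of accepted proposals that use $B$. Output the distinct inclusion-maximal sets $Z(B)$, and the set $P$ of each accepted proposal.

There are $\widetilde O(n)$ bundles, so this takes time $\widetilde O(n^{k+1})$.

**Footprints are disjoint.** A footprint has $O(1)$ indices. By the degree bounds, only $O(\log^2n)$ encodings contain one of them or are adjacent in $\Gamma$ to an encoding that does. Another uniform center is among these with probability $O(\log^2n/m)$.

So w.h.p., in every trial, no encoding used in one proposal meets the footprint of another. The footprints in every retained trial are then pairwise disjoint.

**Accepted proposals are honest.** The set $I_e$ has $k+\ell$ elements. In every retained trial it therefore avoids all footprints of at least one group. Apply Corollary D.3 to that group.

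**Accurate proposals are accepted.** By Lemma 3.4, w.h.p. only $o(m)$ encodings are uncovered. By Lemma 3.3(b), a random local proposal is then accurate with probability $\Omega((\log n)^{-kt})$. So w.h.p. some trial consists entirely of accurate proposals. Its sets $P$ are the true public sets of its centers, so they are disjoint and the trial is retained. By Corollary D.5, every accurate proposal with a covered center is accepted.

**The output is correct.** Let $E_u^{\rm cov}$ be the set of covered encodings in $E_u$. If $Z(B)$ is nonempty, honesty implies that $B$ has an owner $u$ and $Z(B)\subseteq E_u^{\rm cov}$. If $B$ is accurate for $u$, Lemma 3.3(a) extends it to an accurate proposal centered at any $e\in E_u^{\rm cov}$. In that case $Z(B)=E_u^{\rm cov}$.

W.h.p. each $E_u^{\rm cov}$ has at least three elements, so by Fact 2.4 none contains another. The maximal sets are thus exactly the $n$ sets $E_u^{\rm cov}$. They determine the covered encodings and their sets $U_e$. Honesty also gives $P=P_e$. ∎

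## E Missing Proof for Lemma 3.6

Put $\tau=\sigma/(32k)$. An entry of $\mathbf X$ lies in a given interval of length $2\tau$ with probability at most $1/(16k)$. Apply Hoeffding's inequality to a grid of such intervals. W.h.p., at every pixel, each interval of length $\tau$ contains at most a $1/(8k)$ fraction of the private values, and likewise of the public values.

Condition on such an $\mathbf X$ that also satisfies Lemma 3.4. The encodings, together with their covered status, are now i.i.d.

Fix a pixel. Let $z\in[-1,1]^n$ hold its private values, and write $z(U)=\sum_{u\in U}z_u$. Let $b_e$ and $y_e$ denote the values of $b_{P_e}$ and of the encoding at this pixel. If $v$ is uniform over all but at most $k$ private indices, then for every real $c$,
$$\Pr[|z_v-c|\le\tau/2]\le\frac1{7k},\qquad\mathbb E|z_v-c|\ge\frac\tau4.\tag{3}$$
In the same way, $\mathbb E|b_e-c|\ge\alpha\tau/4$ when $\ell\ge1$.

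Write $\|z\|_{\rm rms}=\|z\|_2/\sqrt n$. Let $\epsilon$ be a small constant and take $\xi\le\epsilon^2$. In this section, implied constants do not depend on $\epsilon$ or $C$.

Split $[m]$ into five batches of size $m'=\lfloor m/5\rfloor$. Each stage below uses the covered encodings of a fresh batch. For large $C$, each concentration claim fails with probability at most $n^{-A-3}$. This allows a union bound over all pixels and indices.

We use the matrix Bernstein inequality [Tro12]. For independent, centered, symmetric $n\times n$ matrices $Z_e$ with $\|Z_e\|_{\rm op}\le c$ and $\|\sum\mathbb EZ_e^2\|_{\rm op}\le V$, it states that
$$\Pr\Big[\big\|\textstyle\sum Z_e\big\|_{\rm op}\ge a\Big]\le2n\exp\Big(-\frac{a^2}{2V+2ca/3}\Big).$$
Suppose $H_e$ are i.i.d. symmetric matrices of bounded norm, supported on $U_e\times U_e$. Then $\mathbb EH_e^2\preceq O(1/n)I$. Hence over one batch, with the probability required above,
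$$\big\|\textstyle\sum(H_e-\mathbb EH_e)\big\|_{\rm op}\le\epsilon^2m'/n.\tag{4}$$

**Stage 1: recovery up to sign and shift.** Let $A_e$ be the adjacency matrix of the clique on $U_e$, and form
$$H=\frac{n(n-1)}{2k(k-1)m'}\sum_{e\text{ covered}}\tilde y_e^2A_e.$$
Given $u,v\in U_e$, the rest of the mixture is within total variation $O(1/n)$ of a law not depending on $u,v$. So for $u\ne v$ and some bounded vector $f$,
$$\mathbb EH_{uv}=z_uz_v+f_u+f_v+O(\xi+1/n).$$
Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $z^0=\Pi z$. By (4), $\|\Pi H\Pi-z^0z^{0\top}\|_{\rm op}=O(\epsilon^2n)$.

Let $gg^\top$ be the top eigencomponent of $\Pi H\Pi$, computed to accuracy $\epsilon^2n$. By Weyl's inequality, $\|gg^\top-z^0z^{0\top}\|_{\rm op}=O(\epsilon^2n)$. This difference has rank at most two and nuclear norm $\|g-z^0\|_2\|g+z^0\|_2$. So one of $\pm g$ is within $O(\epsilon)$ of $z^0$ in rms norm.

**Stage 2: fixing the sign and shift.** Consider the candidates $\pm g+c\mathbf 1$, clipped to $[-3,3]^n$, with $c$ in an $\epsilon$-net of $[-1,1]$. One of them is within $O(\epsilon)$ of $z$. Each is within $O(\epsilon)$ of some vector $\pm z+c'\mathbf 1$ in $[-3,3]^n$.

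Let $z^{(2)}$ be the candidate $w$ minimizing the batch average of $|\tilde y_e^2-(w(U_e)+b_e)^2|$. For every candidate, this average is within $O(\epsilon)$ of
$$\mathcal L(w)=\mathbb E\big|y_e^2-(w(U_e)+b_e)^2\big|.$$
On $[-3,3]^n$, the function $\mathcal L$ is $O(1)$-Lipschitz in rms norm, and $\mathcal L(z)=0$. Hence $\mathcal L(z^{(2)})=O(\epsilon)$. By (3) and the independence of $U_e$ and $P_e$,
$$\mathcal L(z+c'\mathbf 1)=k|c'|\;\mathbb E|2z(U_e)+2b_e+kc'|\ge k|c'|\tau/2,$$
$$\mathcal L(-z+c'\mathbf 1)=\mathbb E|2z(U_e)-kc'|\cdot\mathbb E|2b_e+kc'|\ge\tfrac\tau2\,\mathbb E|2b_e+kc'|.$$

If $\ell\ge1$, the second quantity is at least $\alpha\tau^2/4$, which excludes the minus sign for small $\epsilon$. In all remaining cases $c'=O(\epsilon)$. If $\ell=0$, we may rename $-z$ as $z$; this defines $\chi$ at the pixel. Thus $\|z^{(2)}-z\|_{\rm rms}=O(\epsilon)$.

**Stage 3: entrywise accuracy.** For each $u$, let $z^{(3)}_u$ be the point $c$ of an $\epsilon$-net of $[-1,1]$ that minimizes the average of
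$$\big|\tilde y_e^2-(c+z^{(2)}(U_e\setminus u)+b_e)^2\big|$$
over the $\Omega(m/n)$ covered encodings in the batch that contain $u$. By Hoeffding's inequality, this average is within $O(\epsilon)$ of
$$|c-z_u|\cdot\mathbb E\big[\,|c+z_u+2z(U_e\setminus u)+2b_e|\ \big|\ u\in U_e\big].$$
Since $k\ge2$, (3) shows that the expectation lies between $\tau/2$ and $2K$. Therefore $\|z^{(3)}-z\|_\infty=O(\epsilon)$.

**Stage 4: a linear system.** Call $e$ *usable* if it is covered and $\tilde y_e\ge\tau/4$. For usable $e$ and small $\epsilon$, the sign $\varsigma_e$ of $z^{(3)}(U_e)+b_e$ equals that of $z(U_e)+b_e$. So
$$|z(U_e)-(\varsigma_e\tilde y_e-b_e)|\le\xi.\tag{5}$$
By (3), given $u\in U_e$, the encoding is unusable with probability at most $1/(7k)+O(1/n)\le1/(4k)$.

For any $w\in\mathbb R^n$, use $w(U)^2\le k\sum_{u\in U}w_u^2$ on the unusable event. This gives
$$\mathbb E\big[w(U_e)^2\,\mathbf 1[e\text{ usable}]\big]\ge\Big(\frac kn-\frac{k(k-1)}{n(n-1)}-\frac k{4n}\Big)\|w\|_2^2\ge\frac k{2n}\|w\|_2^2.$$
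By (4), the batch satisfies $\sum_{e\text{ usable}}w(U_e)^2\ge\frac{km'}{4n}\|w\|_2^2$ for all $w$. The errors in (5) have Euclidean norm at most $\xi\sqrt{m'}$. Hence the least-squares solution $z^{(4)}$ of these equations satisfies $\|z^{(4)}-z\|_{\rm rms}\le2\xi$.

**Stage 5: the final estimate.** Each usable $e$ in the last batch with $u\in U_e$ gives the estimate
$$\varsigma_e\tilde y_e-b_e-z^{(4)}(U_e\setminus u)$$
of $z_u$. By (5), its error is at most $\xi+\sum_{v\in U_e\setminus u}|z^{(4)}_v-z_v|$. This bound has mean at most $3k\xi$ given $u\in U_e$, and at most $4k\xi$ given also that $e$ is usable.

By Markov's inequality, each estimate is within $16k\xi$ of $z_u$ with probability at least $3/4$. There are $\Omega(m/n)$ independent estimates, so their median is within $16k\xi$ of $z_u$. Output the medians.

The five stages take time $\widetilde O(n^3)$ per pixel. ∎

## F Missing Proof for Theorem 3.1

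Choose the constants in the following order. Each depends only on $k,\ell,\sigma,A$ and on earlier choices.

1. $R,\theta,r,r',\theta',L'$, and then $\epsilon_0$ (Appendices B.1, B.2 and C).
2. $\delta_1,\epsilon_1,\delta_2,s$, and then $\nu$ (Appendix D).
3. $t\ge1/\delta_1$ and $\eta$ (Appendix B.4), and $\epsilon$ (Appendix E).
4. $\xi_0$, small enough for all the stated bounds on $\xi$.
5. $C_0$, large enough for Lemma B.1, Corollary D.3 and Lemma D.4.
6. $C\ge2C_0$, large enough for Fact 2.4 and Appendices B.4 and E.

By Lemmas 3.3–3.5, Steps 1–3 w.h.p. return exactly the covered encodings and their index sets. Name the $n$ recovered private indices by a uniformly random permutation, so that the names carry no information about the batches of Step 4. The input to Step 4 then coincides w.h.p. with the input analyzed in Lemma 3.6, up to an independent renaming. That lemma gives the stated accuracy.

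The four steps take time $\widetilde O(n^2)$, $\widetilde O(N^2)$, $\widetilde O(n^{k+1})$ and $\widetilde O(dn^3)$, respectively. ∎

## G Lower Bound Without Smoothing

**Theorem G.1.** *Let $k=2$, $\ell=0$, $\xi=0$, $d=2^D$ and $n=d-2$, with $D\ge2$. There are two datasets, each of $n$ pairwise orthogonal images in $\{\pm1\}^d$, with the following property. Any algorithm that recovers each of them with probability at least $2/3$, to entrywise error below $1$ and up to $\pi$ and $\chi$, needs $m\ge\frac13\binom n2$ encodings.*

*Proof.* For $g\in\mathbb F_2^D$, let $x_g=((-1)^{g\cdot j})_{j\in\mathbb F_2^D}$. For $a\ne0$, let $\mathcal X_a=\{x_g:g\notin\{0,a\}\}$. We have
$$|x_g+x_{g'}|=1+x_{g+g'},$$
so an encoding depends only on $g+g'$.

In $\mathcal X_a$, the sum $a$ arises from $d/2-1$ unordered pairs, and every other nonzero sum arises from $d/2-2$. For distinct nonzero $a,a'$, the laws of one encoding under $\mathcal X_a$ and $\mathcal X_{a'}$ therefore have total variation distance $1/\binom n2$. The laws of $m$ encodings have distance at most $m/\binom n2$.

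If $\chi\mathcal X_a=\mathcal X_{a'}$, then $\chi=x_c$ for some $c$, and $\{c,a+c\}=\{0,a'\}$. This forces $a=a'$. Since error below $1$ determines every sign, no output is correct for both datasets. A successful algorithm thus distinguishes them with advantage at least $1/3$, which gives $m/\binom n2\ge1/3$. ∎
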